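# A Global Bahadur Representation with Optimal Remainder for Nonparametric Censored Regression Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** For local polynomial regression quantiles with bandwidth $\delta_n$ and $p$ covariates, the usual uniform Bahadur remainder is $r_n^{3/2}$, where $r_n=\{\log n/(n\delta_n^p)\}^{1/2}$. We show that under undersmoothing another estimator does better. The response is subject to conditionally independent right censoring, follow-up extends beyond the quantile, and the covariate density is bounded above and below. The conditional hazard is Hölder of order $s$ in the covariates and, near the quantile, positive and Lipschitz in time. For $\delta_n\propto n^{-\kappa}$ with $1/(2s+p)<\kappa<1/p$, we construct a one-step estimator whose remainder is almost surely $O\{r_n(\epsilon_n^{1/2}+r_n)\}$, where $\epsilon_n=(\log n/n)^{s/(2s+p)}$, uniformly in the covariate and over a compact range of quantile levels. This improves on $r_n^{3/2}$ by a power of $n$. Over classes that contain perturbed exponential lifetimes, no estimator approximates the same leading term at a faster rate, logarithms included. The censoring law need not be smooth. We also bound integrals of the remainder and give two applications.

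*Key words:* Bahadur representation; Censored data; Local polynomials; Minimax lower bound; Quantile regression.

## 1 Introduction

Regression quantiles (Koenker and Bassett, 1978) suit censored data, since a quantile can be identified when the upper tail of the response is never seen. Linear models have been studied by Powell (1984), Portnoy (2003) and Peng and Huang (2008), and Dabrowska (1992) gave an early nonparametric treatment.

Inference for such estimators commonly rests on a representation in the manner of Bahadur (1966), which writes the error as a sum of independent variables plus a remainder. For uncensored local polynomial quantiles, Chaudhuri (1991) obtained a pointwise representation. Uniform versions are due to Kong, Linton and Xia (2010), Guerre and Sabbah (2012), and Lee, Song and Whang (2015).

Under random censoring, Kong, Linton and Xia (2013), hereafter KLX, treated an estimator weighted by the inverse of a local Kaplan–Meier estimate. Their Theorem 4.3 gives the uniform remainder
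$$r_n^{3/2}=\{\log n/(n\delta_n^p)\}^{3/4}$$
for undersmoothing bandwidths and smooth censoring laws. Kong and Xia (2017) derived a uniform representation for a more efficient estimator based on redistribution of mass.

As far as we know, no uniform remainder in this literature improves on the exponent $3/4$, which is exact for sample quantiles (Kiefer, 1967). Two ways around it are known for uncensored data. One can smooth the loss, as Fernandes, Guerre and Horta (2021) do in linear models, which puts a smoothed score in the leading term. One can also work with moments of the estimator, as Mammen, Van Keilegom and Yu (2019) do for local constant quantiles.

In this paper we keep an unsmoothed score and the supremum norm, and ask how small the remainder can be. The order $r_n^{3/2}$ is the oscillation of a local empirical process over an interval of length $r_n$, the distance from the estimator to its target. If $\delta_n$ undersmooths, a wider window locates the target to within $\epsilon_n\ll r_n$. A single Newton step from there meets only an oscillation of order $r_n\epsilon_n^{1/2}+r_n^2$. Under the assumptions of Section 3 we prove the following.

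1. This order is attained, with no smoothness of the censoring law or the covariate density. For $\delta_n\propto n^{-\kappa}$ it beats $r_n^{3/2}$ whenever $1/(2s+p)<\kappa<1/p$. It is also attained for unknown $s$, given an upper bound on $s$ and the other constants of the class.
2. In that range of $\kappa$, no estimator is closer in order to our leading term, provided the class contains the exponential models specified in Theorem 4.4.
3. Integrals of the remainder obey a sharper bound, which reduces the smoothness needed in the two applications considered by KLX.

The ingredients are borrowed. The local hazard fit is the least squares method of Aalen (1980), localized as in Li and Doss (1995). One-step estimators were studied by Bickel (1975) and, for local fitting, by Fan and Chen (1999). Fitting the two pilots on separate folds follows Newey and Robins (2018); see also McClean et al. (2024) and, for quantiles, Kallus, Mao and Uehara (2019). Kennedy (2023) and Sandqvist (2024) compare two-stage estimators of conditional means with an oracle smoother, the latter under censoring. We also use Lepski's (1990) method and the chi-square mixture technique (Ingster and Suslina, 2003). Our contribution is the remainder rate and the proof that it is optimal.

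## 2 The model and estimation method

Let $(Y_i^*,C_i,X_i)$, $1\le i\le n$, be i.i.d., with $Y_i^*\in\mathbb R$, $C_i\in(-\infty,\infty]$ and $X_i\in\mathbb R^p$. We observe $X_i$, $Y_i=\min(Y_i^*,C_i)$ and $d_i=\mathbb 1\{Y_i^*\le C_i\}$. The target is the conditional quantile $Q_\tau(x)$ of $Y^*$, for $x\in D=[0,1]^p$ and $\tau\in\mathcal T=[\tau_0,\tau_1]\subset(0,1)$. Only observations with $X_i\in D$ enter the sums below.

Write $\lambda(t|x)$ for the conditional hazard of $Y^*$ and $\Lambda(t|x)=\int^t\lambda(u|x)\,du$. Time integrals start at $-\infty$. Then
$$\Lambda(Q_\tau(x)|x)=\theta_\tau:=-\log(1-\tau).$$
Put $N_i(t)=\mathbb 1\{Y_i\le t,\ d_i=1\}$ and $Z_i(t)=\mathbb 1\{Y_i\ge t\}$.

For each bandwidth $g\in(0,1]$, fix a nonrandom measurable assignment $x\mapsto B_x^g$ of a cube of side $g$, with $x\in B^g_x\subset D$. It may take at most $n^\iota$ values, for a fixed $\iota$. This covers regular partitions, and moving windows whose centres are rounded to a fine grid.

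Fix a degree $k\ge0$. For a cube $B$, let $U_B$ be the vector of polynomials of total degree at most $k$ that is orthonormal for the uniform distribution on $B$. Its first entry is $1$ on $B$, and $U_B=0$ outside $B$.

Split the sample into three nonrandom folds, each of size at least $\lfloor n/3\rfloor$. For a fold $I$ and $B=B_x^g$, define
$$\hat A_B(u)=\frac1{|I|g^p}\sum_{i\in I}Z_i(u)U_B(X_i)U_B(X_i)^\top,\qquad \hat W_u(x,z)=g^{-p}U_B(x)^\top\hat A_B(u)^{-1}U_B(z),$$
and
$$\hat\Lambda^I_g(t|x)=\frac1{|I|}\sum_{i\in I}\int^t\hat W_u(x,X_i)\,dN_i(u).\tag{1}$$
The censoring law is never estimated.

Let $r(g)=\{\log n/(ng^p)\}^{1/2}$, and let $(I,I',I'')$ be a cyclic ordering of the folds. Suppressing $(x,\tau)$, define the pilots
$$\tilde Q_g=\inf\{t:\hat\Lambda_g^I(t|x)\ge\theta_\tau\},\qquad \tilde\lambda_g=\frac{\hat\Lambda_g^{I'}(\tilde Q_g+r(g)|x)-\hat\Lambda_g^{I'}(\tilde Q_g|x)}{r(g)}.\tag{2}$$
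With $s$ the smoothness index of Section 3, set
$$h_n=(\log n/n)^{1/(2s+p)},\qquad \epsilon_n=r(h_n)=h_n^s,\qquad r_n=r(\delta_n).$$
Take $\tilde Q=\tilde Q_{h_n}$ and $\tilde\lambda=\tilde\lambda_{h_n}$. Our estimator makes one Newton step at the bandwidth $\delta_n$ and averages over the three orderings:
$$\hat Q_\tau(x)=\sum_{(I,I',I'')}\frac{|I''|}{n}\left[\tilde Q-\frac{\hat\Lambda^{I''}_{\delta_n}(\tilde Q|x)-\theta_\tau}{\tilde\lambda}\right].\tag{3}$$
The inverse of a singular matrix, the infimum of an empty set and a quotient by zero are all taken to be zero.

## 3 Notations and Assumptions

For vectors, $|\cdot|$ is the maximum norm. Let $0<s\le k+1$, and let $\ell$ be the largest integer less than $s$. The norm $\|m\|_s$ is the maximum of the supremum norms on $D$ of the partial derivatives of $m$ up to order $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

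Fix positive constants $L,\eta,t^*$ and a bounded integrable function $\rho$ on $(-\infty,t^*]$. Let $\mathcal P$ be the class of laws satisfying [A1]–[A4].

[A1] On $D$, $X$ has a density $f$ with $1/L\le f\le L$.

[A2] $Y^*$ and $C$ are conditionally independent given $X$. For $t\le t^*$ the hazard exists, is jointly measurable, and satisfies $\|\lambda(t|\cdot)\|_s\le\rho(t)$.

[A3] For each $x\in D$, the interval $[Q_{\tau_0}(x)-\eta,\ Q_{\tau_1}(x)+\eta]$ lies in $[-t^*,t^*]$. On it, $\lambda(\cdot|x)$ is at least $1/L$ and is $L$-Lipschitz.

[A4] $P\{C\ge Q_{\tau_1}(x)+\eta\mid X=x\}\ge1/L$ for $x\in D$.

[A5] $\delta_n\le h_n$ and $n\delta_n^p/\log n\to\infty$.

**Remark.** The law of $C$ may have atoms and may depend on $x$ in any measurable way, and $f$ may be discontinuous. KLX require $f$ and the censoring density to be smooth in $x$. They also require this of the response density, which corresponds to [A2]. They give that density and $Q_\tau$ separate smoothness indices, whereas we use one index. Our results therefore do not contain theirs when $Q_\tau$ is smoother than the hazard.

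We write:

- $H(t|x)=P(Y\ge t\mid X=x)$ and $\lambda_\tau(x)=\lambda(Q_\tau(x)|x)$;
- $M_i(t)=N_i(t)-\int^tZ_i(u)\lambda(u|X_i)\,du$;
- $\lambda_x(u|\cdot)$ for the Taylor polynomial of degree $\ell$ of $\lambda(u|\cdot)$ at $x$;
- $A_B(u)=E\hat A_B(u)$, and $W_u$ for $\hat W_u$ with $A_B$ in place of $\hat A_B$;
- $t_B=\inf_{z\in B}Q_{\tau_1}(z)+\eta$.

A bound written with $\lesssim$ or $O(\cdot)$ holds *with high probability* (w.h.p.) if, for every $\alpha>0$, it holds with probability at least $1-n^{-\alpha}$ for all $n\ge n_0$ and all $P\in\mathcal P$. The implied constant depends only on $\alpha,p,k,\iota,L,\eta,t^*,\rho$ and $\mathcal T$. The threshold $n_0$ may also depend on $s$ and $(\delta_n)$. By the Borel–Cantelli lemma, such a bound holds almost surely for large $n$.

## 4 Convergence rate and asymptotic representation

We begin with the estimator (1). For a fold $I$ and a bandwidth $g$, put
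$$\hat V(t|x)=\frac1{|I|}\sum_{i\in I}\int^t\hat W_u(x,X_i)\,dM_i(u),$$
$$\hat b(t|x)=\frac1{|I|}\sum_{i\in I}\int^t\hat W_u(x,X_i)Z_i(u)\{\lambda(u|X_i)-\lambda_x(u|X_i)\}\,du .$$
Define $V$ and $b$ in the same way with $W_u$.

**Lemma 4.1** *Assume [A1]–[A5] and $\delta_n\le g\le h_n$. W.h.p., for all $x\in D$ and $t,t'\le t_{B_x^g}$, we have $\hat\Lambda_g^I-\Lambda=\hat V+\hat b$ and*
$$|\hat V|+|V|\lesssim r(g),\qquad|\hat V-V|\lesssim r(g)^2,\tag{4}$$
$$|\hat V(t|x)-\hat V(t'|x)|\lesssim r(g)|t-t'|^{1/2}+r(g)^2\qquad\text{if }t,t'\ge-t^*,\tag{5}$$
$$|\hat b|+|b|\lesssim g^s,\qquad|\hat b-b|\lesssim g^sr(g),\qquad|\hat b(t|x)-\hat b(t'|x)|\lesssim g^s|t-t'|.\tag{6}$$

The rates of the pilots follow.

**Theorem 4.2** *Under the conditions of Lemma 4.1, w.h.p. and uniformly on $D\times\mathcal T$,*
$$|\tilde Q_g-Q_\tau(x)|\lesssim r(g),\qquad|\tilde\lambda_g-\lambda_\tau(x)|\lesssim r(g)^{1/2}.$$

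With $W_u$ taken at the bandwidth $\delta_n$, the leading term of our representation is the average of i.i.d. variables
$$S_n(x,\tau)=-\frac1{n\lambda_\tau(x)}\sum_{i=1}^n\int^{Q_\tau(x)}W_u(x,X_i)\{dN_i(u)-Z_i(u)\lambda_x(u|X_i)\,du\}.\tag{7}$$
As in KLX, the Taylor polynomial in the score carries the smoothing bias. Let $S_n^0$ be (7) with $dM_i(u)$ in place of the braces. It has mean zero. By (4) and (6), w.h.p. $|S_n^0|\lesssim r_n$ and $|S_n-S_n^0|\lesssim\delta_n^s$.

For a signed measure $\mu$ on $D$ with $|\mu|(D)\le1$, put
$$m(\mu)=\delta_n^{-p}\sup_{z\in\mathbb R^p}|\mu|\{x:|x-z|\le\delta_n\},\qquad r_\mu=\{m(\mu)\log n/n\}^{1/2}\le r_n .$$

**Theorem 4.3** *Assume [A1]–[A5], and write*
$$\hat Q_\tau(x)-Q_\tau(x)=S_n(x,\tau)+R_n(x,\tau).$$

*(i) W.h.p.,*
$$\sup_{x\in D,\ \tau\in\mathcal T}|R_n(x,\tau)|\lesssim r_n(\epsilon_n^{1/2}+r_n).\tag{8}$$

*(ii) Fix $\tau\in\mathcal T$ and a measure $\mu$ as above, which may depend on $n$ and on $X_1,\dots,X_n$. W.h.p.,*
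$$\Big|\int_DR_n(x,\tau)\,\mu(dx)\Big|\lesssim(r_\mu+\delta_n^s)(\epsilon_n^{1/2}+r_n)+\epsilon_n^2 .\tag{9}$$

*(iii) The pilots in (3) can be chosen using the other constants of $\mathcal P$, but not $s$, so that (8) holds with probability at least $1-n^{-2}$ for large $n$. This is true for every $s\in(0,k+1]$ for which [A1]–[A5] hold.*

The next theorem shows that (8) cannot be improved. Its conditions on the constants ensure that $\mathcal P$ contains small perturbations of the standard exponential model.

**Theorem 4.4** *Suppose $L\ge2$, $\eta\le\theta_{\tau_0}/2$, $t^*\ge\theta_{\tau_1}+\eta$, and $\rho\ge2$ on $[0,t^*]$. Assume [A5] and $\delta_n\le n^{-\nu}h_n$ for some $\nu>0$. For each $\tau\in\mathcal T$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\check Q}\ \sup_{P\in\mathcal P}P\Big\{\sup_{x\in D}|\check Q(x)-Q_\tau(x)-S_n(x,\tau)|\ge c\,r_n(\epsilon_n^{1/2}+r_n)\Big\}\ge\frac12 ,$$
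*where the infimum is over all estimators.*

**Remark (the exponent).** Let $\delta_n\propto n^{-\kappa}$ with $1/(2s+p)<\kappa<1/p$. This is the range in Theorem 4.3 of KLX, with their $s_2=s$. Apart from logarithms, the optimal remainder is $n^{-e}$, where
$$e=\min\Big\{\frac{1-\kappa p}2+\frac{s}{2(2s+p)},\ 1-\kappa p\Big\}>\frac34(1-\kappa p).$$
For $\kappa>(s+p)/\{p(2s+p)\}$ the remainder is $\log n/(n\delta_n^p)$, so the exponent $3/4$ becomes $1$.

**Remark (derivatives).** Suppose $\sup_\tau\|Q_\tau\|_s<\infty$. Let $\mathbf c_n(x)$ be the vector of scaled derivatives $\delta_n^{[\mathbf u]}D^{\mathbf u}Q_\tau(x)/\mathbf u!$, for multi-indices of order $[\mathbf u]\le\ell$.

For a function $m$, let $\mathcal L_xm$ be the coefficient vector, in the basis $\{(z-x)/\delta_n\}^{\mathbf u}$, of its least squares polynomial of degree $\ell$ on $B_x^{\delta_n}$. The map $\mathcal L_x$ is linear, reproduces such polynomials, and satisfies $|\mathcal L_xm|\lesssim\sup|m|$. Hence $\hat{\mathbf c}_n(x)=\mathcal L_x\hat Q_\tau$ satisfies, w.h.p. and uniformly in $(x,\tau)$,
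$$\hat{\mathbf c}_n(x)-\mathbf c_n(x)=\mathcal L_xS_n+\{\mathcal L_xQ_\tau-\mathbf c_n(x)\}+O\{r_n(\epsilon_n^{1/2}+r_n)\}.$$
The first term is an i.i.d. average, and the second is a nonrandom bias of order $\delta_n^s$.

## 5 Applications

In this section the law $P\in\mathcal P$ and the level $\tau$ are fixed, and $Q=Q_\tau$. The windows of side $\delta_n\asymp n^{-\kappa}$ form a regular partition of $D$. The kernel $K$ is twice continuously differentiable, is supported in the unit ball of $|\cdot|$, integrates to one, and has vanishing moments of orders $1,\dots,k$. We write $K_\gamma$ for its rescaling to a bandwidth $\gamma=\gamma_n$.

### 5.1 The Average Derivative Estimator

Following Chaudhuri, Doksum and Samarov (1997), let $\beta=E\{w(X)\nabla Q(X)\}$. The weight $w$ is continuously differentiable, with compact support in the interior of $D$. Define
$$\hat\beta=\frac1n\sum_{j=1}^nw(X_j)\nabla(K_\gamma*\hat Q_\tau)(X_j),\qquad \xi_i=\frac1{\lambda_\tau(X_i)}\int^{Q(X_i)}\frac{dM_i(u)}{H(u|X_i)}.$$

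**Corollary 5.1** *Suppose $s>1+p/2$, $\|Q\|_s<\infty$, and $f$ is continuously differentiable in the interior of $D$. Choose $1/(2s)<\kappa<1/p$, and $\gamma$ with $n\gamma^{2s}\to0$ and $n\gamma^{p+2}/\log n\to\infty$. Then*
$$\hat\beta-\beta=\frac1n\sum_{i=1}^n\Big\{w(X_i)\nabla Q(X_i)-\beta+\frac{\nabla(wf)(X_i)}{f(X_i)}\,\xi_i\Big\}+o_p(n^{-1/2}).$$

KLX assume that $Q$ has smoothness greater than $3+3p/2$ for their version of this estimator.

### 5.2 The additive quantile regression model

Let $Q(x)=c+Q_1(x_1)+\dots+Q_p(x_p)$. Its integral $\phi(x_1)$ over $x_2,\dots,x_p$ equals $Q_1(x_1)$ plus a constant. With a univariate kernel, put
$$\hat\phi(x_1)=\int_DK_\gamma(z_1-x_1)\hat Q_\tau(z)\,dz,\qquad\bar\phi(x_1)=\int K_\gamma(z_1-x_1)\phi(z_1)\,dz.$$

**Corollary 5.2** *Suppose $s>(p-1)/2$, $\gamma\asymp n^{-1/(2s+1)}$ and $1/(2s+1)<\kappa<1/p$. Almost surely, uniformly on compact subintervals of $(0,1)$,*
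$$\hat\phi(x_1)-\bar\phi(x_1)=\int_DK_\gamma(z_1-x_1)S_n^0(z,\tau)\,dz+o(n^{-s/(2s+1)}).$$
*For fixed $x_1\in(0,1)$, the leading term has standard deviation $\sigma_n\asymp n^{-s/(2s+1)}$, and $\{\hat\phi(x_1)-\bar\phi(x_1)\}/\sigma_n$ converges in law to $N(0,1)$.*

The bias $\bar\phi-\phi$ is $O(\gamma^s)$ if $\|Q_1\|_s<\infty$. For comparison, at the common bandwidth $n^{-1/(2s+1)}$ a remainder of order $r_n^{3/2}$ is negligible only when $s>3(p-1)/2$.

## 6 Discussion

The size of the optimal remainder has a statistical explanation. To reproduce $S_n$, an estimator must evaluate a local empirical process at a quantile that is known only to within $\epsilon_n$. It must also normalize that process by a local at-risk probability that is known only to within $r_n$. These give the two terms of (8).

Our results have three limits. The improvement is for the estimator (3), and we claim no better rate for the estimator of KLX. The lower bound concerns the leading term (7) and does not cover smoothed scores. Finally, when $\delta_n\asymp h_n$ the bound (8) reduces to $r_n^{3/2}$, so the gain requires undersmoothing.

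## Appendix

We drop the subscript $n$ from $\delta,h,\epsilon$ and $r$, and we take $n$ large. Three facts are used.

**[F1]** Fix a fold $I$. Consider the filtration generated by all covariates, all data outside $I$, and the observed histories of the members of $I$. By [A2], the $M_i$, $i\in I$, are orthogonal martingales with predictable variations $\int Z_i\lambda(u|X_i)\,du$ (Fleming and Harrington, 1991, Chapters 1–2). Almost surely they have no common jumps.

A martingale with jumps bounded by $J$ reaches the level $a$, while its predictable variation is at most $v$, with probability at most $\exp\{-a^2/(2aJ+2v)\}$ (van de Geer, 1995, Lemma 2.1). For predictable $\varphi_i$, apply this to the integrands $\varphi_i\mathbb 1\{|\varphi_i|\le J\}$. This gives
$$P\Big\{\sup_{t\le t^*}\Big|\sum_{i\in I}\int^t\varphi_i\,dM_i\Big|\ge2\sqrt{vy}+4Jy,\ \ \sup_{i,u}|\varphi_i(u)|\le J,\ \ \sum_{i\in I}\int^{t^*}\varphi_i^2\rho\,du\le v\Big\}\le2e^{-y}.$$
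By conditioning, $v$ and $J$ may depend on the covariates.

**[F2]** Kolmogorov's converse inequality (Ledoux and Talagrand, 1991, Lemma 8.1) provides absolute constants $y_0,y_1>0$ with the following property. If $T$ is a sum of independent centred variables bounded by $J$ and has variance $\sigma^2$, then
$$P(T>y\sigma)\ge e^{-y^2}\qquad\text{for }y_0\le y\le y_1\sigma/J.$$
Applying this to $T$ or to $-T$ gives $P(|T-t|>y\sigma)\ge e^{-y^2}$ for every real $t$.

**[F3]** By [A2], $|\Lambda(t|z)-\Lambda(t|x)|\lesssim|z-x|^{s\wedge1}$ for $t\le t^*$. By [A3],
$$\pm\{\Lambda(Q_\tau(x)\pm a|x)-\theta_\tau\}\ge a/L,\qquad0<a\le\eta.\tag{10}$$
Hence $|Q_\tau(z)-Q_\tau(x)|\lesssim|z-x|^{s\wedge1}$ for small $|z-x|$. So for windows $B$ of side $g\le h$, we have $t_B\ge Q_{\tau_1}(x)+\eta/2$ for all $x\in B$.

For $z\in B$ and $u\le t_B$, [A2] and [A4] give $H(u|z)\ge L^{-1}\exp(-\int\rho)$. Therefore the eigenvalues of
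$$A_B(u)=g^{-p}\int_BU_BU_B^\top f\,H(u|\cdot)\,dz,\qquad u\le t_B,$$
lie in a fixed compact subset of $(0,\infty)$. Also, $|U_B|\lesssim1$.

**Proposition 6.1** *Let $\delta\le g\le h$, and let $I$ be a fold or the whole sample. W.h.p., $\|\hat A_B(u)-A_B(u)\|\lesssim r(g)$ for all windows $B$ and all $u\ge-\infty$. Consequently, w.h.p., for all $x,z$ and all $u\le t_B$ with $B=B_x^g$, we have $\|\hat A_B(u)^{-1}\|\lesssim1$ and*
$$\#\{i\in I:X_i\in B\}\lesssim ng^p,\qquad|W_u|+|\hat W_u|\lesssim\frac{\mathbb 1\{z\in B\}}{g^p},\qquad|\hat W_u-W_u|\lesssim r(g)\frac{\mathbb 1\{z\in B\}}{g^p}.\tag{11}$$

**Proof.** An entry of $\hat A_B(u)$ is an average of the variables $g^{-p}Z_i(u)\chi(X_i)$, where $\chi$ is bounded and supported in $B$. Splitting $\chi$ into its positive and negative parts, we may assume $\chi\ge0$.

The measure $g^{-p}E[\chi(X)\mathbb 1\{Y\in\cdot\}]$ has bounded mass. There are therefore $O(n)$ half-lines, open or closed, such that each $[u,\infty)$ lies between two of them whose measures differ by at most $1/n$. For each half-line, the summands and their variances are $O(g^{-p})$. Bernstein's inequality thus bounds the deviation by a multiple of $r(g)+r(g)^2$, with failure probability any prescribed power of $1/n$. A union bound and monotonicity prove the first claim.

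The count in (11) comes from the first diagonal entry at $u=-\infty$. The other bounds follow from [F3], from $r(g)\to0$, and from $\hat A^{-1}-A^{-1}=\hat A^{-1}(A-\hat A)A^{-1}$. ∎

**Proof of Lemma 4.1.** When $\hat A_B(u)$ is invertible, every polynomial $q$ of degree at most $k$ satisfies
$$|I|^{-1}\sum_{i\in I}Z_i(u)\hat W_u(x,X_i)q(X_i)=q(x).$$
Take $q=\lambda_x(u|\cdot)$ and integrate over $u$. This gives $\hat\Lambda_g^I-\Lambda=\hat V+\hat b$. Since $|\lambda(u|z)-\lambda_x(u|z)|\lesssim\rho(u)g^s$ on $B_x^g$, (6) follows from (11).

Next, $\hat V(t|x)=U_B(x)^\top\sum_i\int^t\varphi_i\,dM_i$ for $t\le t_B$, where
$$\varphi_i(u)=(|I|g^p)^{-1}\hat A_B(u)^{-1}U_B(X_i)\mathbb 1\{u\le t_B\}.$$
These integrands are predictable and depend on $x$ only through $B$. On the event of Proposition 6.1, for every interval $E\subset(-\infty,t^*]$,
$$|\varphi_i|\lesssim(ng^p)^{-1},\qquad\sum_i\int_E|\varphi_i|^2\rho\lesssim(ng^p)^{-1}\int_E\rho.$$
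Apply [F1] to each coordinate, with $y$ a large multiple of $\log n$. W.h.p., the increments within $E$ are at most a multiple of $r(g)(\int_E\rho)^{1/2}+r(g)^2$. A union bound makes this simultaneous over all windows and polynomially many intervals.

Taking $E=(-\infty,t^*]$ bounds $\hat V$, and the same argument bounds $V$. For $\hat V-V$ the integrands have an extra factor $r(g)$, which completes (4). Finally, take all intervals with endpoints on a grid of mesh at most $1/n$ in $[-t^*,t^*]$. This gives (5), because $n^{-1/2}\le r(g)$. ∎

**Proof of Theorem 4.2.** Since $g\le h$, we have $g^s\le r(g)$. By Lemma 4.1, $|\hat\Lambda^I_g-\Lambda|\le c_1r(g)$ up to time $t_{B_x^g}$, for some constant $c_1$.

Put $a=2Lc_1r(g)$. By (10) and the monotonicity of $\Lambda$, we have $\hat\Lambda_g^I<\theta_\tau$ on $(-\infty,Q_\tau(x)-a]$, and $\hat\Lambda_g^I>\theta_\tau$ at $Q_\tau(x)+a$. Thus $|\tilde Q_g-Q_\tau(x)|\le a$.

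By [A3], the mean of $\lambda(\cdot|x)$ over $[\tilde Q_g,\tilde Q_g+r(g)]$ is $\lambda_\tau(x)+O(r(g))$. Lemma 4.1 on the fold $I'$ then gives
$$\tilde\lambda_g=\lambda_\tau(x)+\zeta_g+O(r(g)),\qquad\zeta_g=\frac{\hat V(\tilde Q_g+r(g)|x)-\hat V(\tilde Q_g|x)}{r(g)}.\tag{12}$$
By (5), $|\zeta_g|\lesssim r(g)^{1/2}$. ∎

**Proof of Theorem 4.3.** The term $S_n$ is the average of its three fold versions, with weights $|I''|/n$. It therefore suffices to treat one ordering. Write $Q=Q_\tau(x)$ and $\Delta=\tilde Q-Q$. Theorem 4.2 gives, w.h.p. and uniformly,
$$|\Delta|\lesssim\epsilon,\qquad|\tilde\lambda-\lambda_\tau|\lesssim\epsilon^{1/2}.\tag{13}$$
In particular, $\tilde\lambda$ is bounded away from zero and $\tilde Q\le t_{B^\delta_x}$.

*Step 1: part (i).* Apply Lemma 4.1 on $I''$ with $g=\delta$. The remainder is $R^{(1)}+R^{(2)}+R^{(3)}$, where
$$R^{(1)}=\Delta-\frac{\Lambda(\tilde Q|x)-\theta_\tau}{\tilde\lambda},\qquad R^{(2)}=\frac{V(Q|x)}{\lambda_\tau}-\frac{\hat V(\tilde Q|x)}{\tilde\lambda},\qquad R^{(3)}=\frac{b(Q|x)}{\lambda_\tau}-\frac{\hat b(\tilde Q|x)}{\tilde\lambda}.$$
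By [A3], $\Lambda(\tilde Q|x)-\theta_\tau=\lambda_\tau\Delta+O(\epsilon^2)$. Hence
$$R^{(1)}=\Delta(\tilde\lambda-\lambda_\tau)/\tilde\lambda+O(\epsilon^2)=O(\epsilon^{3/2}).\tag{14}$$
By (4), (5) and (13),
$$|R^{(2)}|\lesssim|V(Q|x)-\hat V(Q|x)|+|\hat V(Q|x)-\hat V(\tilde Q|x)|+\epsilon^{1/2}|\hat V(\tilde Q|x)|\lesssim r^2+r\epsilon^{1/2}.$$
The same splitting and (6) give
$$|R^{(3)}|\lesssim\delta^s(\epsilon^{1/2}+r).\tag{15}$$
Since $\delta^s\le\epsilon\le r$, (8) follows. This step uses nothing about the pilots except (13).

*Step 2: part (ii).* By (12) and (14),
$$R^{(1)}=\Delta\zeta_h/\lambda_\tau+O(\epsilon^2).$$
The first term equals $|I'|^{-1}\sum_{i\in I'}\int\Gamma_u(x,X_i)\,dM_i(u)$, where
$$\Gamma_u(x,z)=\frac{\Delta}{\epsilon\lambda_\tau}\mathbb 1\{\tilde Q<u\le\tilde Q+\epsilon\}\hat W_u(x,z)$$
and $\hat W_u$ is computed from $I'$ at the bandwidth $h$. This integrand is predictable, because $\tilde Q$ depends only on the fold $I$.

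Similarly, $R^{(2)}=|I''|^{-1}\sum_{i\in I''}\int\Gamma_u(x,X_i)\,dM_i(u)$, now with
$$\Gamma_u(x,z)=\mathbb 1\{u\le Q\}\frac{W_u(x,z)}{\lambda_\tau}-\mathbb 1\{u\le\tilde Q\}\frac{\hat W_u(x,z)}{\tilde\lambda}$$
at the bandwidth $\delta$. This is predictable because neither pilot uses $I''$.

By (11) and (13), both integrands satisfy the hypothesis of Lemma 6.2 below. That lemma and (15) give (9).

*Step 3: part (iii).* Let $\mathcal G=\{2^j\delta:j\ge0\}\cap(0,1]$. Let $c_*$ be the constant of Theorem 4.2 for $\alpha=3$; it does not depend on $s$. At each $(x,\tau)$, let $\hat g_1$ be the largest $g\in\mathcal G$ such that
$$|\tilde Q_g-\tilde Q_{g'}|\le2c_*r(g')\qquad\text{for all }g'\in\mathcal G,\ g'\le g.$$
Define $\hat g_2$ likewise from $\tilde\lambda_g$, with threshold $2c_*r(g')^{1/2}$. Use the pilots $\tilde Q_{\hat g_1}$ and $\tilde\lambda_{\hat g_2}$.

Let $g^*$ be the largest element of $\mathcal G$ not exceeding $h$, so that $r(g^*)\le2^{p/2}\epsilon$. With probability $1-O(n^{-3}\log n)$, Theorem 4.2 holds for all $g\in\mathcal G$ with $g\le g^*$. On that event $g^*$ passes both tests, so $\hat g_1,\hat g_2\ge g^*$. Therefore
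$$|\tilde Q_{\hat g_1}-Q|\le3c_*r(g^*),\qquad|\tilde\lambda_{\hat g_2}-\lambda_\tau|\le3c_*r(g^*)^{1/2}.$$
This is (13), and Step 1 applies. ∎

**Lemma 6.2** *Let $g\in\{\delta,h\}$ and let $I$ be a fold. Suppose $\Gamma_u(x,z)$ is predictable, vanishes for $u>t^*$, and w.h.p. satisfies, for some constant $c_1$ and all $u,x,z$,*
$$|\Gamma_u(x,z)|\lesssim g^{-p}\mathbb 1\{z\in B_x^g\}\big[\epsilon^{1/2}+r+\mathbb 1\{|u-Q_\tau(x)|\le c_1\epsilon\}\big].$$
*Then, for $\mu$ as in Theorem 4.3, w.h.p.*
$$\Big|\int_D\frac1{|I|}\sum_{i\in I}\int\Gamma_u(x,X_i)\,dM_i(u)\,\mu(dx)\Big|\lesssim r_\mu(\epsilon^{1/2}+r).$$

**Proof.** Put $m=m(\mu)$. A cube of side $2g$ is covered by at most $(2g/\delta)^p$ cubes of side $2\delta$. Hence $|\mu|\{x:z\in B_x^g\}\lesssim mg^p$ for every $z$.

Define the predictable processes $\varphi_i(u)=|I|^{-1}\int\Gamma_u(x,X_i)\mu(dx)$, set to zero where the integral does not converge absolutely. Work on the event where the assumed bound and (11) hold. There, by Fubini's theorem, the quantity to be bounded is $\sum_i\int\varphi_i\,dM_i$. Moreover $|\varphi_i|\lesssim m/n$, and the Cauchy–Schwarz inequality gives
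$$\varphi_i(u)^2\lesssim n^{-2}mg^p\int\Gamma_u(x,X_i)^2\,|\mu|(dx).$$
For each $x$, the count in (11) gives
$$\sum_i\int\Gamma_u(x,X_i)^2\rho(u)\,du\lesssim ng^{-p}(\epsilon+r^2).$$
Hence $\sum_i\int\varphi_i^2\rho\lesssim m(\epsilon+r^2)/n$. Now [F1] yields the bound $r_\mu(\epsilon^{1/2}+r)+r_\mu^2$, and $r_\mu\le r$. ∎

**Proof of Theorem 4.4.** Write $\theta=\theta_\tau$. For a law $P_\omega$, let $O_\omega(x)=Q_\tau(x)+S_n(x,\tau)$ be the function of the data computed with the parameters of $P_\omega$.

*Step 1: reduction.* Suppose we find $P_0\in\mathcal P$, finitely many $P_\omega\in\mathcal P$, a finite set $\mathcal X\subset D$ and a number $\varrho>0$ such that:

(a) the average $\bar P$ of the product laws $P_\omega^n$ satisfies $\chi^2(\bar P,P_0^n)\to0$;

(b) $\min_\omega P^n_\omega\{\max_{\mathcal X}|O_\omega-O_0|\ge2\varrho\}\to1$.

Let $\mathcal E_\omega=\{\max_{\mathcal X}|\check Q-O_\omega|<\varrho\}$, and define $\mathcal E_0$ likewise. By (b), $P^n_\omega(\mathcal E_\omega)\le P^n_\omega(\mathcal E_0^c)+o(1)$. Averaging over $\omega$ and using (a) gives
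$$\min_\omega P^n_\omega(\mathcal E_\omega)\le P^n_0(\mathcal E_0^c)+o(1),$$
uniformly in $\check Q$. So under one of these laws the error is at least $\varrho$ with probability at least $1/2-o(1)$. It remains to achieve $\varrho\asymp r\epsilon^{1/2}$ when $\epsilon\ge r^2$, and $\varrho\asymp r^2$ when $\epsilon<r^2$.

*Step 2: a formula for $S_n$.* In both constructions $X$ is uniform on $D$. Given $X$, the variable $Y^*$ is exponential, and $C$ equals $\infty$ with probability $\pi(X)$ and $0$ otherwise.

Suppose the exponential rate is a constant $\lambda$ on a neighbourhood of $B=B_x^\delta$, and $\pi$ is constant on $B$. Then for $u>0$, $A_B(u)$ is $\pi e^{-\lambda u}$ times the identity matrix. Direct integration gives
$$\int_0^{\theta/\lambda}e^{\lambda u}\,dM_i(u)=\frac{d_i[\mathbb 1\{Y_i\le\theta/\lambda\}-\tau]}{1-\tau}.$$
Therefore
$$S_n(x,\tau)=-\frac1{\pi\lambda(1-\tau)}\sum_{i=1}^nw_i(x)\,d_i[\mathbb 1\{Y_i\le\theta/\lambda\}-\tau],\qquad w_i(x)=\frac{U_B(x)^\top U_B(X_i)}{n\delta^p}.\tag{16}$$
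For $\pi=1$ this is the classical Bahadur term of an uncensored local polynomial quantile.

Apply Proposition 6.1 at $u=-\infty$, and note that the first entry of $U_B(x)$ is $1$. With probability tending to one, the covariates satisfy
$$\max_i|w_i(x)|\lesssim(n\delta^p)^{-1},\qquad\sum_iw_i(x)^2\asymp(n\delta^p)^{-1}\qquad\text{for all }x.\tag{17}$$
In verifying (b) we condition on such covariates. Points at distance at least $3\delta$ have disjoint windows, so the corresponding sums are conditionally independent.

*Step 3: the case $\epsilon\ge r^2$.* Take $\pi\equiv1$, and let the rate under $P_0$ be $1$. Let $\psi:\mathbb R^p\to[0,1]$ be smooth, supported in $[0,1]^p$, and equal to $1$ on $[1/4,3/4]^p$. Choose $m=\lfloor1/h\rfloor^p$ cubes $z_\omega+[0,h]^p\subset D$ with disjoint interiors. Under $P_\omega$ let the rate be
$$1+a\psi\{(x-z_\omega)/h\},\qquad a=c_0\epsilon=c_0h^s.$$
For small $c_0$ these laws belong to $\mathcal P$.

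The chi-square divergence of an exponential law of rate $\lambda\ge1$ from the standard one is $(\lambda-1)^2/(2\lambda-1)$. So the likelihood ratio of $P_\omega^n$ has second moment at most
$$(1+a^2h^p)^n\le n^{c_0^2}$$
under $P_0^n$. Distinct perturbations live on disjoint cubes, so the product of two different likelihood ratios has mean $1$. Hence $\chi^2\le n^{c_0^2}/m$, and (a) holds if $c_0^2<p/(2s+p)$.

In the region where the rate under $P_\omega$ equals $1+a$, choose points that are $3\delta$ apart and at distance at least $2\delta$ from its boundary. Their number can be taken to be at least a multiple of $(h/\delta)^p\ge n^\nu$. Put $q=\theta/(1+a)$. At each such point, (16) gives
$$O_\omega(x)-O_0(x)=q-\theta+\frac1{1-\tau}\sum_iw_i(x)\Big[\mathbb 1\{q<Y_i\le\theta\}+\frac a{1+a}\big(\mathbb 1\{Y_i\le q\}-\tau\big)\Big].$$
Under $P_\omega$, the first indicator has mean $(1-\tau)(1-e^{-a\theta})\asymp a$, and the second term in the bracket is $O(a)$. The bracket therefore has variance of exact order $\epsilon$.

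By (17), the sum has $\sigma^2\asymp\epsilon/(n\delta^p)$ and $J\lesssim1/(n\delta^p)$. Since $\epsilon\ge r^2$,
$$\sigma/J\gtrsim(\epsilon n\delta^p)^{1/2}\ge(\log n)^{1/2}.$$
Apply [F2] with $y=c_2(\log n)^{1/2}$, where $c_2$ is small and $c_2^2<\nu/2$. At each point, $|O_\omega-O_0|\gtrsim r\epsilon^{1/2}$ with conditional probability at least $n^{-c_2^2}$. By independence, the probability that this fails at every point tends to zero. This proves (b).

*Step 4: the case $\epsilon<r^2$.* Let the rate be $1$ under all laws, and let $\pi\equiv3/4$ under $P_0$. Since $\delta\le n^{-\nu}$, we can choose points $3\delta$ apart that form $l=\lfloor n^{\nu/4}\rfloor$ groups of $m=\lfloor n^{\nu/2}\rfloor$ points each.

An index $\omega$ selects one point from each group. Under $P_\omega$, let $\pi=3/4+a$ on the windows of the selected points, with $a=c_0r$, and $\pi=3/4$ elsewhere. These laws belong to $\mathcal P$.

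If $\omega$ and $\omega'$ share $j$ points, the product of their likelihood ratios has $P_0^n$-mean
$$\{1+(16/3)a^2\delta^pj\}^n\le n^{6c_0^2j}.$$
For independent uniform $\omega$ and $\omega'$, the number $j$ is binomial with parameters $l$ and $1/m$. Thus
$$1+\chi^2\le(1+n^{6c_0^2}/m)^l\to1\qquad\text{if }6c_0^2<\nu/4,$$
which is (a).

At a selected point, (16) gives
$$O_\omega(x)-O_0(x)=\frac1{1-\tau}\Big(\frac43-\frac1{3/4+a}\Big)\sum_iw_i(x)\,d_i[\mathbb 1\{Y_i\le\theta\}-\tau].$$
The factor before the sum is of exact order $r$. The sum has $\sigma^2\asymp1/(n\delta^p)$ and $\sigma/J\gtrsim(n\delta^p)^{1/2}\gg(\log n)^{1/2}$.

Apply [F2] with $y=c_2(\log n)^{1/2}$ and $c_2^2<\nu/8$. With probability tending to one, the absolute value of the sum exceeds a multiple of $r$ at one of the $l$ selected points. This proves (b) with $\varrho\asymp r^2$. ∎

**Proof of Corollary 5.1.** For a bounded function $v$, put
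$$\psi_u(x)=\frac{v(x)\mathbb 1\{u\le Q(x)\}}{\lambda_\tau(x)f(x)H(u|x)}.$$
Let $\Pi_u$ be the orthogonal projection in $L^2(fH(u|\cdot))$ onto the functions that are polynomials of degree at most $k$ on each cell. By [F3], $\psi_u$ is bounded, and it vanishes on cells with $u>t_B$. The definition of $W_u$ gives
$$\int_DvS_n^0\,dx=-\frac1n\sum_i\int(\Pi_u\psi_u)(X_i)\,dM_i(u).\tag{18}$$

For each $u$, the cell averages of $\psi_u$ converge to $\psi_u$ in $L^2(dx)$. Hence $\Pi_u\psi_u\to\psi_u$ in $L^2(fH(u|\cdot))$. The martingale isometry and dominated convergence, with dominating function a multiple of $\rho$, give
$$\int_DvS_n^0\,dx=-\frac1n\sum_i\frac{v(X_i)}{f(X_i)}\xi_i+o_p(n^{-1/2}).\tag{19}$$

Now $\hat\beta=\int v_n\hat Q_\tau\,dx$, where $v_n(x)=n^{-1}\sum_jw(X_j)(\nabla K_\gamma)(X_j-x)$. Integration by parts shows that $Ev_n\to v:=-\nabla(wf)$ uniformly. Bernstein's inequality on a fine grid gives
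$$\sup|v_n-Ev_n|=O_p[\{\log n/(n\gamma^{p+2})\}^{1/2}]=o_p(1).$$

Apply (9) to each coordinate of $v_n(x)\,dx/(1+\sup|v_n|)$, for which $m(\mu)\le2^p$. The quantities $\epsilon$ and $r$ decay polynomially, while $\delta^s$ and $\epsilon^2$ are $o(n^{-1/2})$. Therefore
$$\int v_n(\hat Q_\tau-Q)\,dx=\int v_nS_n^0\,dx+o_p(n^{-1/2}).$$
Given the covariates, $\int(v_n-v)S_n^0\,dx$ is centred and has variance $O(\sup|v_n-v|^2/n)$. So $v_n$ may be replaced by $v$, and (19) applies.

Finally, $\int v_nQ\,dx=n^{-1}\sum_jw(X_j)\nabla(K_\gamma*Q)(X_j)$. Its difference from $n^{-1}\sum_jw(X_j)\nabla Q(X_j)$ has variance $o(1/n)$, because $\nabla Q$ is uniformly continuous. The mean of that difference is
$$-\int\nabla(wf)(K_\gamma*Q-Q)\,dx=O(\gamma^s)=o(n^{-1/2}).$$
Adding these expansions proves the result. ∎

**Proof of Corollary 5.2.** Take $\mu$ to be a constant multiple of $v(z)\,dz$, where $v(z)=K_\gamma(z_1-x_1)$. Then $m(\mu)\lesssim1/\gamma$. The hypotheses make both $\delta^s$ and $\epsilon^2$ of order $o(n^{-s/(2s+1)})$. Hence (9) gives the expansion simultaneously on a grid of values $x_1$ of mesh $n^{-3}$. It extends to all $x_1$, because $K_\gamma$ is $O(\gamma^{-2})$-Lipschitz and $\hat Q_\tau-Q-S_n^0$ is bounded w.h.p.

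By (18),
$$n\sigma_n^2=\iint(\Pi_u\psi_u)^2fH\lambda\,dz\,du\lesssim\int v^2\lesssim1/\gamma.$$
For the reverse bound, note that $\delta=o(\gamma)$. So the cells on which $v\gtrsim1/\gamma$ have total volume at least a multiple of $\gamma$. Take such a cell $B$, and let $\inf_BQ-\eta/2\le u\le\inf_BQ$. Then $\lambda(u|\cdot)\ge1/L$ on $B$, and
$$\int_B(\Pi_u\psi_u)fH\,dz=\int_Bv/\lambda_\tau\,dz\gtrsim\delta^p/\gamma.$$
The Cauchy–Schwarz inequality gives $\int_B(\Pi_u\psi_u)^2fH\,dz\gtrsim\delta^p/\gamma^2$. Integrating over $u$ and summing over these cells yields $n\sigma_n^2\gtrsim1/\gamma$.

Each summand in (18), including the factor $1/n$, is $O\{(n\gamma)^{-1}\}=o(\sigma_n)$. Lindeberg's theorem completes the proof. ∎

## REFERENCES

Aalen, O. (1980). A model for nonparametric regression analysis of counting processes. *Lecture Notes in Statistics* **2**, 1–25.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics* **37**, 577–580.

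Bickel, P. J. (1975). One-step Huber estimates in the linear model. *Journal of the American Statistical Association* **70**, 428–434.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. *Annals of Statistics* **19**, 760–777.

Chaudhuri, P., Doksum, K. and Samarov, A. (1997). On average derivative quantile regression. *Annals of Statistics* **25**, 715–744.

Dabrowska, D. M. (1992). Nonparametric quantile regression with censored data. *Sankhyā A* **54**, 252–259.

Fan, J. and Chen, J. (1999). One-step local quasi-likelihood estimation. *Journal of the Royal Statistical Society B* **61**, 927–943.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *Journal of Business and Economic Statistics* **39**, 338–357.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis*. Wiley.

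Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. *Econometric Theory* **28**, 87–129.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kallus, N., Mao, X. and Uehara, M. (2019). Localized debiased machine learning: efficient inference on quantile treatment effects and beyond. arXiv:1912.12945.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics* **17**, 3008–3049.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Annals of Mathematical Statistics* **38**, 1323–1342.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* **46**, 33–50.

Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26**, 1529–1564.

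Kong, E., Linton, O. and Xia, Y. (2013). Global Bahadur representation for nonparametric censored regression quantiles and its applications. *Econometric Theory* **29**, 941–968. Theorem numbers and conditions are quoted from cemmap working paper CWP33/11.

Kong, E. and Xia, Y. (2017). Uniform Bahadur representation for nonparametric censored quantile regression: a redistribution-of-mass approach. *Econometric Theory* **33**, 242–261.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Lee, S., Song, K. and Whang, Y.-J. (2015). Uniform asymptotics for nonparametric quantile regression with an application to testing monotonicity. arXiv:1506.05337.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* **35**, 454–466.

Li, G. and Doss, H. (1995). An approach to nonparametric regression for life history data using local linear fitting. *Annals of Statistics* **23**, 787–823.

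Mammen, E., Van Keilegom, I. and Yu, K. (2019). Expansion for moments of regression quantiles with applications to nonparametric testing. *Bernoulli* **25**, 793–827.

McClean, A., Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Peng, L. and Huang, Y. (2008). Survival analysis with quantile regression models. *Journal of the American Statistical Association* **103**, 637–649.

Portnoy, S. (2003). Censored regression quantiles. *Journal of the American Statistical Association* **98**, 1001–1012.

Powell, J. L. (1984). Least absolute deviations estimation for the censored regression model. *Journal of Econometrics* **25**, 303–325.

Sandqvist, O. L. (2024). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

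van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics* **23**, 1779–1801.
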